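# Nonlinear Cooperative Gradient Coding Needs Almost Linearly Many Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding (CoGC), each client forwards a function of the updates it happened to decode, without knowing what the other clients decoded. We ask whether nonlinear functions would let the parameter server (PS) recover the aggregate from far fewer surviving uplinks. For codes acting on one quantized entry at a time, the answer is no. Suppose that each of $M$ clients listens to $s$ neighbors over links with a fixed outage probability, and then sends one of $L$ symbols over an uplink that survives with probability $\beta$. We prove that every code achieves exact recovery with probability $O(L\beta\ln^3 s)$. Hence a fully connected network with a fixed alphabet needs $\Omega(M/\ln^3M)$ surviving uplinks, whereas $O(\ln M)$ would suffice for a modular sum if the clients knew all link states. If the uplinks also make symbol errors at a fixed rate, we prove that $\beta=\Omega(1/\ln s)$ is necessary even for bounded-error recovery. For the modular sum and $s\ge\ln^3M$, a simple linear code attains this order.

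## I. Introduction

Federated learning (FL) repeatedly requires a parameter server (PS) to aggregate the updates of many clients. Over wireless links some updates are lost, and aggregating only the survivors can bias the training. Weng, Li, Xiao and Skoglund [1] address this with cooperative gradient coding (CoGC). Clients first exchange updates over device-to-device (D2D) links and then send the partial sums of a cyclic gradient code [2]. The PS either obtains the exact aggregate or declares an outage. A client that misses any neighbor stays silent. A later version also exploits incomplete partial sums [3].

One feature separates this setting from other forms of gradient coding: the channel draws the data placement, and each client sees only its own part of it. The communication bounds of [4], [5] concern linear codes designed for a known placement. In hierarchical aggregation [6], [7] the first hop is unreliable, but the helpers are told the whole erasure pattern before they encode.

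When the placement is unknown, nonlinear encoders are a real alternative. In noisy broadcast networks, each node can report whether the number of ones it heard exceeds a threshold. Once the sum is known roughly, $O(M)$ such bits determine it with constant probability [8], [9]. The lower bounds in that literature concern other tasks, such as learning the whole input [8] or computing parity in planar networks [10]. To our knowledge, they do not rule out a nonlinear CoGC scheme that needs only polylogarithmically many surviving uplinks.

We therefore ask how many uplinks must survive when the clients may use arbitrary encoders. This paper contributes the following.

- We prove a converse for exact recovery that holds for all encoders and decoders. It applies to every aggregate that is sensitive to each update, including the weighted sums of FL. For fixed alphabets and the modular sum, it is tight up to a factor $\ln^2s$.
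- For uplinks with symbol errors, we prove a converse for bounded-error recovery. In the same setting, it is tight up to a constant.
- Both results rest on a spectral inequality for arbitrary functions of randomly erased inputs. The inequality holds under every input distribution of high entropy.

## II. Preliminaries and System Model

Logarithms are natural unless marked otherwise. A *$u$-random* subset contains each element independently with probability $u$. For a binary vector $x$, we write $x^j$ for $x$ with bit $j$ flipped. Total variation distance is denoted by $\mathrm{TV}$.

### A. Quantized Aggregation

We consider one entry of the model. Client $i\in[M]$ holds a quantization index $x_i\in\mathbb Z_Q$, where $Q\ge2$, and the PS wants $\varphi(x)$. We assume that $\varphi$ is *sensitive*, meaning that changing any one argument changes its value. The sum modulo $Q$ is sensitive. So is every weighted sum of distinct quantization levels with nonzero weights.

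### B. Semi-Decentralized Network

As in [1], the clients form a ring, and client $i$ listens to clients $i+1,\dots,i+s$, where $2\le s\le M-1$. Each D2D link succeeds with probability $p=1-q_a\in(0,1)$. Let $S_i$ consist of $i$ and the clients it hears. The uplink of client $i$ has state $\tau_i\sim\mathrm{Bernoulli}(\beta)$, where $\beta=1-q_b$. All links are independent.

### C. Local Codes

A *local code* with alphabet size $L$ is a collection of arbitrary maps $f_{i,S}:\mathbb Z_Q^S\to[L]$. Client $i$ sends $f_{i,S_i}(x_{S_i})$. The PS learns all link states, and the messages with $\tau_i=1$. Using the same rate on both hops, as [1] does, corresponds to $L=Q$. We use two criteria.

1. *Exact recovery.* A realization of the links is in outage if two inputs with different values of $\varphi$ produce the same received messages. The outage probability is $P_O$.
2. *Recovery over $\theta$-noisy uplinks.* Each delivered message is independently replaced, with probability $\theta$, by a uniform symbol of $[L]$. The PS does not know which messages were replaced. Its probability of not outputting $\varphi(x)$ is $P_E(x)$.

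## III. A Grouped Cooperative Code

The scheme of [1] succeeds when at least $M-s$ clients hear all their neighbors and reach the PS. Each client does so with probability $\beta p^s$. For fixed $p<1$, its outage probability therefore tends to one as $M\to\infty$, whatever $s$ is.

As a benchmark for the converses, we give a linear code for the sum modulo $Q$, with $L=Q$. It combines batching, as in [2], [11], with random linear coding. Assume that $s$ is large.

**Grouping:** Put $h=\lfloor s/4\rfloor$ and cut the ring into arcs with lengths in $[h,2h)$. Every client then listens to the whole of the next arc. Cut each arc into at most $s/g$ groups of size at most
$$g=\left\lfloor\frac{\ln s}{2\ln(1/p)}\right\rfloor .$$
For a group $B$, let $\sigma_B=\sum_{j\in B}x_j$.

**Transmission:** Client $i$ sends $\sum_Ba_{i,B}\sigma_B \bmod Q$, where $B$ ranges over the groups of the next arc that it heard completely. The coefficients $a_{i,B}\in\mathbb Z_Q$ are fixed in advance.

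**Aggregation:** The PS decodes the group sums of each arc by maximum likelihood and adds them.

## IV. Performance Analysis

### A. Outage Analysis of the Grouped Code

**Theorem 1.** *Fix $p$, $Q$ and $\theta\in[0,1)$. There are $c,C>0$ such that, if $s\ge C$ and $\beta\ge C/\ln s$, some choice of coefficients gives*
$$\max\Big\{P_O,\ \max_xP_E(x)\Big\}\le M\exp\!\big(-c\sqrt s/\ln s\big).$$
*This bound tends to zero as $M\to\infty$ if $s\ge\ln^3M$.*

*Proof.* Choose the coefficients independently and uniformly. Fix an arc and a nonzero difference $v$ between two vectors of its group sums. Let $w$ be the Hamming weight of $v$, and let $n(v)$ count the delivered messages that $v$ changes.

A group is heard completely with probability at least $p^g\ge s^{-1/2}$. A uniform multiple of a nonzero element of $\mathbb Z_Q$ takes any given value with probability at most $1/2$. So each client of the preceding arc contributes to $n(v)$, independently, with probability at least
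$$\tfrac\beta2\big(1-e^{-w/\sqrt s}\big)\ge\tfrac\beta4\min\{1,w/\sqrt s\}.$$

Let $\zeta<1$ be the Bhattacharyya coefficient between two distinct inputs of the noisy uplink. Given the links, $\sum_{v\ne0}\zeta^{n(v)}$, with $0^0=1$, bounds the error probability of this arc for every $x$. It is also at least one whenever the noiseless messages do not determine the group sums. With $c_1=(1-\zeta)/20$, its expectation is at most
$$\sum_{w\ge1}(sQ)^we^{-c_1\beta w\sqrt s}+Q^{s/g}e^{-c_1\beta s}.$$
For large $C$ we have $c_1\beta\ge2\ln Q/g$, and this expression is at most $\exp(-c\sqrt s/\ln s)$. Sum over the arcs and fix coefficients that do no worse than the average. ∎

### B. Converse Bounds for Arbitrary Codes

The next two theorems are our main results. They are proved in Appendix A.

**Theorem 2.** *For every $p\in(0,1)$ there is a constant $C$ such that every local code for a sensitive aggregate satisfies*
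$$1-P_O\le C\,L\,\beta\,\ln^3s .$$

**Theorem 3.** *For every $p\in(0,1)$ there is a constant $c>0$ with the following property. Suppose that a local code for a sensitive aggregate is used over $\theta$-noisy uplinks, with $\theta>0$, and that the average of $P_E(x)$ over $x\in\{0,1\}^M$ is at most $1/100$. Then*
$$\beta\ge\frac{c\,\theta}{L\ln s}.$$

**Remark 1.** Fix $p$ and $L=Q$, and consider the modular sum with $s\ge\ln^3M$. For fixed $\theta\in(0,1)$, the smallest workable $\beta$ over all local codes is $\Theta(1/\ln s)$. For exact recovery over noiseless uplinks, it lies between $\Omega(1/\ln^3s)$ and $O(1/\ln s)$.

**Remark 2.** If the clients knew all link states, they could assign each update to one surviving client that heard it. For the modular sum this gives $P_O\le M(1-p\beta)^s$. With $s=M-1$, an expected $O(\ln M)$ surviving uplinks would then suffice. By Theorem 2, local codes need $\Omega(M/(L\ln^3M))$. Since clients may ignore links, this lower bound holds for every D2D topology.

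**Remark 3.** The bounds lose a factor $L$. They give $\beta\ge s^{-o(1)}$ for messages of $o(\ln s)$ bits, but they say nothing about nonlinear codes that encode long blocks of entries jointly.

## V. Conclusion

When clients know only their own receptions, entrywise nonlinear encoding with a fixed alphabet saves at most a factor $O(\ln^2s)$ in surviving uplinks over a simple linear code. Over noisy uplinks it saves at most a constant factor. Whether the factor $\ln^2s$ can be removed, and whether the converse extends to long blocks, remain open.

## Appendix A: Proof of Theorems 2 and 3

Throughout the appendices, $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. The integer $m$ is assumed large in terms of $p$.

We first study a sampling problem with $m$ input bits, $n$ relays and a sensitive function $\varphi$ on $\{0,1\}^m$. For $S\subseteq[m]$, put $P(S)=p^{|S|}(1-p)^{m-|S|}$. Each pair $a=(i,S)$ with $i\in[n]$ has a map $f_a:\{0,1\}^m\to[L]$ that depends only on $x_S$.

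A *$\lambda$-sample* is a multiset containing $\mathrm{Poisson}(\lambda P(S))$ copies of each pair $(i,S)$, independently. The observer sees the sample and the label $f_a(x)$ of each element $a$. In a *$\theta$-noisy* sample, each label is independently replaced by a uniform symbol with probability $\theta$. A multiset is *separating* if its noiseless labels determine $\varphi(x)$ for every $x$.

An *erasure signal of power $N$* is a map of the form
$$F(x)=\big(\sqrt{P(S)}\,F_S(x)\big)_{S\subseteq[m]},$$
where each $F_S$ takes values in a Euclidean space, depends only on $x_S$, and satisfies $\|F_S(x)\|^2\le N$. Below, $X$ is uniform on $\{0,1\}^m$ and $W$ is an independent standard Gaussian vector.

We use three lemmas, which are proved in Appendices B, C and D, respectively.

**Lemma 1.** *If $F$ is an erasure signal of power $N\le cm/\ln m$, then every $b:\{0,1\}^m\to\{0,1\}$ satisfies*
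$$\frac1m\sum_{j=1}^m\mathrm{TV}\Big(\big(b(X),F(X)+W\big),\ \big(b(X),F(X^j)+W\big)\Big)\le\frac1{10}.$$

**Lemma 2.** *There is an erasure signal $F$ of power $2L\lambda n/\theta$ such that, for every $b$, the information $I(b(X);F(X)+W)$ is at least the mutual information between $b(X)$ and a $\theta$-noisy $\lambda$-sample.*

**Lemma 3.** *Fix a multiset $\mathcal A$ with at most $m^2$ elements. Suppose that a $\frac12$-random subset of $\mathcal A$ is separating with probability greater than $\frac12$. Then, for $\theta=c/\ln^2m$, some decoder recovers $\varphi(x)$ from the $\theta$-noisy labels of $\mathcal A$ with error probability at most $1/200$, for every $x$.*

**Step 1: noisy samples.** Suppose that $\varphi(X)$ can be recovered from a $\theta$-noisy $\lambda$-sample with error probability at most $1/50$. We claim that
$$\frac{L\lambda n}{\theta}\ge\frac{cm}{\ln m}.\tag{1}$$

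Assign independent fair bits to the values of $\varphi$. Since $\varphi$ is sensitive, some assignment gives a binary function $b$ of $\varphi(x)$ with
$$\frac1m\sum_j\Pr\big[b(X)\ne b(X^j)\big]\ge\frac12 .$$
Let $h_2$ be the binary entropy in bits. By Fano's inequality and Lemma 2, $H(b(X)\mid F(X)+W)\le h_2(1/50)<0.15$ bits. Since $\min\{u,1-u\}\le h_2(u)/2$, some decoder $\hat b$ satisfies $\Pr[\hat b(F(X)+W)\ne b(X)]<0.1$.

The vector $X^j$ is also uniform, so
$$\Pr\big[\hat b(F(X^j)+W)\ne b(X)\big]\ge\Pr\big[b(X)\ne b(X^j)\big]-0.1 .$$
The average distance in Lemma 1 is therefore at least $0.3$. Hence the power of $F$ exceeds $cm/\ln m$, which is (1).

**Step 2: separating samples.** Let $\delta$ be the probability that a $1$-sample is separating. We claim that
$$\delta\le\frac{CLn\ln^3m}{m}.\tag{2}$$

Assume $\delta>0$ and put $R=\lceil10/\delta\rceil\le11/\delta$. If $Rn>m$, then (2) is immediate. Otherwise, take a $2R$-sample $\mathcal A$. Its expected size is at most $2m$. A $\frac12$-random subset of $\mathcal A$ is distributed as the union of $R$ independent $1$-samples, so it fails to separate with probability at most $e^{-10}$.

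By Markov's inequality, $\mathcal A$ satisfies the hypotheses of Lemma 3 except with probability $2e^{-10}+2/m$. So $\varphi(X)$ can be recovered from a $\theta$-noisy $2R$-sample, with $\theta=c/\ln^2m$ and error probability at most $1/50$. Now (1) gives $R\ge cm/(Ln\ln^3m)$, which proves (2).

**Step 3: reduction from the network.** Both theorems are trivial for $\beta\ge1/16$, after adjusting the constants. They also hold for bounded $s$. Indeed, with probability at least $1-(s+1)\beta$, no client that can know $x_1$ reaches the PS. This event forces an outage, and it forces error probability at least $1/2$ on uniform binary inputs. So assume that $\beta<1/16$ and that $s$ is large, and let the inputs be uniform on $\{0,1\}^M$.

Write $\tau_i=\tau_i'\tau_i''$, with independent $\tau_i'\sim\mathrm{Bernoulli}(2\beta)$ and $\tau_i''\sim\mathrm{Bernoulli}(1/2)$. At most $2s$ clients can know any of $x_1,\dots,x_s$. Call those among them with $\tau_i'=1$ the *relays*. Their number $n$ satisfies $\mathbb En\le4\beta s$. Call the clients of $[s]$ that are not relays *free*. Their number $m$ satisfies $s-n\le m\le s$.

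Condition on $\tau'$, on the inputs of all non-free clients, and on the states of all D2D links leaving non-free clients. Only the relays can now deliver information about the free bits. Each relay hears an independent $p$-random subset of these bits, once we add fictitious links, which its encoder ignores, from free clients outside its listening range. Each relay reaches the PS with probability $1/2$.

A $1$-sample contains an element of relay $i$ with probability $1-e^{-1}>1/2$. Choose one such element uniformly, and keep it with probability $1/(2-2e^{-1})$. Doing this for every relay reproduces what the PS receives. Hence a $1$-sample is separating with at least the conditional probability of no outage. Likewise, a noisy $1$-sample can be decoded with the conditional error probability of the PS.

If $n\le s/2$, then (2) bounds the conditional probability of no outage by $CLn\ln^3s/s$. The same bound is trivial if $n>s/2$. Taking expectations proves Theorem 2.

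For Theorem 3, note that $\Pr[n\le8\beta s]\ge1/2$. So some value of the conditioning has $n\le8\beta s\le s/2$ and conditional error probability at most $1/50$. Then (1) with $\lambda=1$ gives $8L\beta s/\theta\ge cs/\ln s$. ∎

## Appendix B: Proof of Lemma 1

Put $\Delta_j(x)=F(x^j)-F(x)$. This vector need not be short. We show instead that, for most $j$, it is spread over so many directions that Gaussian noise hides it. The tool is the following inequality, proved in Appendix E.

**Lemma 4.** *Let $F$ be an erasure signal of power $N$. Let $\mu$ be any distribution on $\{0,1\}^m$, and put $\kappa=m\ln2-H(\mu)$. There are sets $\Gamma_j\subseteq\{0,1\}^m$ with*
$$\sum_j\mu(\Gamma_j^c)\le C\kappa\ln m\tag{3}$$
*and the following property. Let $\alpha_{j,1}\ge\alpha_{j,2}\ge\cdots$ be the eigenvalues on $L^2(\mu)$, padded with zeros, of the positive semidefinite kernel*
$$K_j(x,z)=\mathbf 1_{\Gamma_j}(x)\mathbf 1_{\Gamma_j}(z)\,\langle\Delta_j(x),\Delta_j(z)\rangle .$$
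*Then, for every integer $r\ge1$,*
$$\sum_{j=1}^m\sum_{l\le r}\alpha_{j,l}\le CN\ln(mr).\tag{4}$$

**Splitting the noise.** After replacing $F$ by $\sqrt2F$ and $N$ by $2N$, we may take the noise to be $W+W'$, a sum of two independent standard Gaussian vectors. Assume $4N\le m$, and let $U=(b(X),F(X)+W)$.

The two observations in Lemma 1 are obtained by adding $W'$ and $\Delta_j(X)+W'$, respectively, to the second component of $U$. Let $\mu$ be the conditional law of $X$ given $U$. Let $d_j(\mu)$ be the total variation distance between $W'$ and $\Delta_j(x)+W'$, where $x\sim\mu$. The $j$th distance in Lemma 1 is then at most $\mathbb E\,d_j(\mu)$. Moreover,
$$\mathbb E\kappa=I(X;U)\le\ln2+N/2.\tag{5}$$
We now fix $\mu$ and apply Lemma 4.

**Truncation.** Let $K_j^{(r)}$ consist of the first $r$ terms in the spectral decomposition of $K_j$. We have $|K_j|\le4N\le m$, so the trace of $K_j$ is at most $m$. Hence
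$$\mathbb E_{\mu\otimes\mu}\big(K_j-K_j^{(r)}\big)^2=\sum_{l>r}\alpha_{j,l}^2\le m^2/r.\tag{6}$$

Put $k=\lceil\log_2m\rceil$ and $r_i=m^{8\cdot2^i}$. Put $u_0=1/200$, and $u_i=2^i\ln m$ for $i\ge1$. Define
$$\Omega_j=\big\{x\in\Gamma_j:\ K_j^{(r_i)}(x,x)\le u_i\ \text{ for all }0\le i<k\big\}.$$
The mean of $K_j^{(r)}(x,x)$ is $\sum_{l\le r}\alpha_{j,l}$. So (3), (4) and Markov's inequality give
$$\sum_j\mu(\Omega_j^c)\le C\kappa\ln m+\sum_{i<k}\frac{CN\ln(mr_i)}{u_i}\le C(\kappa+N)\ln m.\tag{7}$$

**Second moment.** For $x,z\in\Omega_j$, Cauchy–Schwarz gives $|K_j^{(r_i)}(x,z)|\le u_i$. By (6), the pairs in $\Omega_j^2$ with $K_j(x,z)>2u_i$ therefore have measure at most $m^2/(r_iu_i^2)$. Also, $K_j\le m\le2u_k$. Writing $w=\mu(\Omega_j)$, we obtain
$$\mathbb E_{\mu\otimes\mu}\big[\mathbf 1_{\Omega_j^2}\,e^{K_j}\big]\le w^2e^{2u_0}+\sum_{i<k}\frac{m^2e^{2u_{i+1}}}{r_iu_i^2}=w^2e^{0.01}+O(m^{-2}),\tag{8}$$
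because $e^{2u_{i+1}}/r_i=m^{-4\cdot2^i}$.

The likelihood ratio of $\Delta_j(x)+W'$ with respect to $W'$ is $\ell+\ell'$, where
$$\ell(y)=\mathbb E_{x\sim\mu}\Big[\mathbf 1_{\Omega_j}(x)\,e^{\langle\Delta_j(x),y\rangle-\|\Delta_j(x)\|^2/2}\Big]$$
and $\ell'\ge0$ has mean $1-w$ under the law of $W'$. The variable $\ell(W')$ has mean $w$, and its second moment is the left side of (8). Its variance is thus at most $0.12^2$ for large $m$. Consequently,
$$d_j(\mu)=\tfrac12\mathbb E\big|\ell(W')+\ell'(W')-1\big|\le0.06+\mu(\Omega_j^c).$$

By (5) and (7), the average over $j$ and $U$ is at most $0.06+C(N+1)\ln m/m$. This is at most $1/10$ when $N\le cm/\ln m$ and $m$ is large. ∎

## Appendix C: Proof of Lemma 2

We interpolate between the two observations. The argument is a form of the $\chi^2$ criterion for less noisy channels; see [13].

For $a=(i,S)$, put $\pi_a=\lambda P(S)$, and let $e_a(x)\in\mathbb R^L$ be the standard basis vector indexed by $f_a(x)$. Then
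$$F(x)=\big(\sqrt{2L\pi_a/\theta}\;e_a(x)\big)_a$$
is an erasure signal of power $2L\lambda n/\theta$.

For $t\in[0,1]$, let $O_t$ consist of $\sqrt t\,F(X)+W$ and a $\theta$-noisy $(1-t)\lambda$-sample, generated independently given $X$. Write $b=b(X)$ and
$$v_a=\mathbb E[e_a(X)\mid b,O_t]-\mathbb E[e_a(X)\mid O_t].$$
The derivative of $I(b;O_t)$ has a Gaussian part and a Poisson part.

The I-MMSE identity [12] states that, for a random vector $V$ with finite second moment,
$$\tfrac{d}{dt}I(V;\sqrt tV+W)=\tfrac12\mathbb E\big\|V-\mathbb E[V\mid\sqrt tV+W]\big\|^2 .$$
Apply it, conditionally on the sample, to both terms of $I(b;O_t)=I(X;O_t)-I(X;O_t\mid b)$. The Gaussian part equals
$$\tfrac12\mathbb E\big\|\mathbb E[F(X)\mid b,O_t]-\mathbb E[F(X)\mid O_t]\big\|^2=\frac L\theta\sum_a\pi_a\mathbb E\|v_a\|^2.$$

For $Z\sim\mathrm{Poisson}(u)$ and bounded $\psi$, we have $\frac d{du}\mathbb E\psi(Z)=\mathbb E[\psi(Z+1)-\psi(Z)]$. So the Poisson part equals $-\sum_a\pi_aI(b;Y_a\mid O_t)$, where $Y_a$ is a fresh noisy label of $a$. Given $O_t$, every value of $Y_a$ has probability at least $\theta/L$. Bounding relative entropy by $\chi^2$ divergence gives
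$$I(b;Y_a\mid O_t)\le\frac L\theta\,\mathbb E\|v_a\|^2 .$$
Hence $I(b;O_t)$ is nondecreasing in $t$. Comparing $t=0$ with $t=1$ proves the lemma. ∎

## Appendix D: Proof of Lemma 3

Resilience to erasures was converted into resilience to errors for linear codes in [14], and for list decoding of general codes in [15]. We need to decode a function of the input of a nonlinear code, and we use the following theorem.

*Park–Pham theorem* [16]. There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a nontrivial increasing family of subsets of a finite set, whose minimal members have size at most $\ell$, where $\ell\ge2$. Let $p_c$ be the density at which a random subset lies in $\mathcal F$ with probability $1/2$. For $q\le p_c/(C_0\ln\ell)$, there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$ and $\sum_{T\in\mathcal C}q^{|T|}\le1/2$.

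Treat the elements of $\mathcal A$ as distinct. Let $\mathcal F$ consist of the sets $D\subseteq\mathcal A$ for which $\mathcal A\setminus D$ is not separating. This family is increasing and contains $\mathcal A$. By hypothesis it is nontrivial and has $p_c>1/2$. Take $\mathcal C$ for $q=1/(4C_0\ln m)$, and put $\theta=(q/200)^2$.

Call $D\subseteq\mathcal A$ *light* if $|D\cap T|<|T|/2$ for every $T\in\mathcal C$. The set of replaced labels is $\theta$-random, so it fails to be light with probability at most
$$\sum_{T\in\mathcal C}2^{|T|}\theta^{|T|/2}=\sum_{T\in\mathcal C}(q/100)^{|T|}\le1/200 .$$
Here we used $\emptyset\notin\mathcal C$, which follows from the bound on $\sum_T q^{|T|}$.

The decoder looks for an input $z$ whose labels differ from the received labels on a light set, and outputs $\varphi(z)$. If the set of replaced labels is light, the true input $x$ is a candidate.

Suppose that another candidate $z$ had $\varphi(z)\ne\varphi(x)$. The set $\{a\in\mathcal A:f_a(x)\ne f_a(z)\}$ would belong to $\mathcal F$, so it would contain some $T\in\mathcal C$. It would also be covered by two light sets. This is impossible, since each of them contains less than half of $T$. ∎

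## Appendix E: Proof of Lemma 4

We generate the erasures in two stages. The first stage makes flipping a bit a bounded operation on $L^2(\mu)$. The second makes the effects of different flips nearly orthogonal. The first stage uses the area identity for erasure channels [17], and the second adapts a column-sampling argument from Nyström approximation [18].

Put $t=\lceil8\ln m\rceil$ and $\gamma=1-\sqrt p$. Define $\eta$ by $(1-\eta)^t=\sqrt p$, so that $\eta\ge\gamma/t$. Let $A_1,\dots,A_t$ be $(1-\eta)$-random subsets of $[m]$, and let $S'$ be $\sqrt p$-random, all independent. Set
$$S^+=A_1\cap\dots\cap A_t,\qquad S=S^+\cap S'.$$
Then $S$ is $p$-random. In this appendix $X\sim\mu$, and norms of scalar functions are taken in $L^2(\mu)$.

**The sets $\Gamma_j$.** For a $u$-random set $A$, let
$$\epsilon_j(u)=\ln2-\mathbb E_AH(X_j\mid X_{A\setminus j}).$$
This function is nonnegative and nondecreasing in $u$. Order the coordinates by independent uniform labels in $[0,1]$ and apply the chain rule. This gives $\sum_j\int_0^1\epsilon_j(u)\,du=\kappa$, and hence $\sum_j\epsilon_j(1-\eta)\le\kappa/\eta$.

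For $x$ in the support of $\mu$, say that $A$ *hides $j$ at $x$* if
$$\Pr\big[X_j\ne x_j\mid X_{A\setminus j}=x_{A\setminus j}\big]\ge1/4 .$$
If it does not, the entropy of $X_j$ given $X_{A\setminus j}=x_{A\setminus j}$ is less than $\ln2-1/8$. So $A_1$ fails to hide $j$ at $X$ with probability at most $8\epsilon_j(1-\eta)$.

Let $\Gamma_j$ consist of the points at which $A_1$ hides $j$ with probability at least $1/2$. This set is deterministic. By Markov's inequality, $\sum_j\mu(\Gamma_j^c)\le16\kappa/\eta$, which proves (3).

**Flipping is bounded.** Let $\Gamma_j'$ consist of the $x\in\Gamma_j$ at which at least $t/4$ of the sets $A_1,\dots,A_t$ hide $j$. By Hoeffding's inequality,
$$\mathbb E\,\mu(\Gamma_j\setminus\Gamma_j')\le e^{-t/8}\le1/m.\tag{9}$$

Fix $A_1,\dots,A_t$, and let $f:\{0,1\}^m\to\mathbb R$ depend only on $x_{S^+}$. Then $f$ depends only on $x_{A_i}$, for each $i$. Condition on $X_{A_i\setminus j}$. If $A_i$ hides $j$ at $X$, the current value of bit $j$ is at most three times as likely as its complement. Therefore
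$$\mathbb E\big[\mathbf 1\{A_i\text{ hides }j\text{ at }X\}\,f(X^j)^2\big]\le3\|f\|^2 .$$
Summing over $i$ and multiplying by $4/t$ gives
$$\mathbb E\big[\mathbf 1_{\Gamma_j'}(X)f(X^j)^2\big]\le12\|f\|^2.\tag{10}$$

Let $\mathcal H\subseteq L^2(\mu)$ be the space of functions of $x_{S^+}$. Define $D_j:\mathcal H\to L^2(\mu)$ by
$$(D_jf)(x)=\mathbf 1_{\Gamma_j'}(x)\big(f(x^j)-f(x)\big).$$
By (10), $D_j$ is well defined on $\mu$-equivalence classes, and its norm is at most $1+\sqrt{12}<5$. It annihilates every function that does not depend on $x_j$.

**Different flips are nearly orthogonal.** Let $\Pi_j$ be the orthogonal projection onto the first $r$ eigenfunctions of $K_j$, or the identity if $\dim L^2(\mu)<r$. It is deterministic. The operators
$$B_j=D_j^*\Pi_jD_j/25$$
on $\mathcal H$ satisfy $0\preceq B_j\preceq I$, have rank at most $r$, and do not depend on $S'$.

Put $\xi_j=\mathbf 1\{j\notin S'\}\sim\mathrm{Bernoulli}(\gamma)$ and $Y_j=(\gamma/2-\xi_j)B_j$. For $u\in[0,1]$,
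$$e^{\gamma u/2}\big(1-\gamma+\gamma e^{-u}\big)\le\exp\big(\gamma u/2-\gamma(1-e^{-u})\big)\le1 .$$
Thus $\mathbb E_{S'}e^{Y_j}\preceq I$.

Independent random symmetric matrices satisfy [19, Lemma 3.4]
$$\mathbb E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\ln\mathbb Ee^{Y_j}\Big).$$
Apply this on the sum of the ranges of the $B_j$, which has dimension at most $mr$. For $\Lambda=\max\{0,\lambda_{\max}(\sum_jY_j)\}$, we get $\mathbb Ee^\Lambda\le1+mr$. Hence $\mathbb E\Lambda\le\ln(1+mr)$.

If $f$ depends only on $x_S$, then $\xi_jB_jf=0$ for every $j$. So, simultaneously for all such $f$,
$$\sum_j\|\Pi_jD_jf\|^2=\frac{50}\gamma\Big\langle f,\sum_jY_jf\Big\rangle\le\frac{50\Lambda}\gamma\|f\|^2.\tag{11}$$

**Summing the eigenvalues.** Let $F_{S,\nu}$ be the scalar components of $F_S$, so that $\sum_\nu\|F_{S,\nu}\|^2\le N$. Put
$$\psi_{j,S,\nu}(x)=\mathbf 1_{\Gamma_j}(x)\big(F_{S,\nu}(x^j)-F_{S,\nu}(x)\big).$$
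Then $K_j(x,z)=\mathbb E_S\sum_\nu\psi_{j,S,\nu}(x)\psi_{j,S,\nu}(z)$, and therefore
$$\sum_{l\le r}\alpha_{j,l}=\mathbb E_S\sum_\nu\|\Pi_j\psi_{j,S,\nu}\|^2 .$$
The differences $\psi_{j,S,\nu}-D_jF_{S,\nu}$ vanish outside $\Gamma_j\setminus\Gamma_j'$. At every point, their squares sum over $\nu$ to at most $4N$. By (9) and (11),
$$\sum_j\sum_{l\le r}\alpha_{j,l}\le2\,\mathbb E\sum_\nu\sum_j\|\Pi_jD_jF_{S,\nu}\|^2+8N\le\frac{100}\gamma N\ln(1+mr)+8N .$$
This proves (4). ∎
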